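# FILLING LARGE SCREENS WITH GRID-CENTERED MEDIA ITEMS: UNDECIDABILITY AND TRACTABLE CASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Application Screen Layout Optimization Problem, rectangular media items must be centered on the points of a grid. We ask whether unlimited copies of a given finite catalogue of integer formats can cover a fraction of the screen that tends to 1 as the screen grows. Without the grid, the answer is always yes. For a grid with spacings $p/2$ and $q/2$, we prove that the question is undecidable for all fixed integers $p,q\ge3$, even if every format is arbitrarily close to a square. It is also undecidable for one fixed catalogue extended by a single banner of fixed height, so that the only input is the banner's width. In contrast, a polynomial-time test answers the question when $\min\{p,q\}\le2$, and when all formats have exactly the same aspect ratio.

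**Mathematics Subject Classification.** 52C20, 03D35, 90C27.

*Keywords.* Screen layout planning, rectangle tilings, undecidability.

## 1. INTRODUCTION

In multimedia applications, a screen layout is often built by attaching media items to the points of a grid. González *et al.* [6] modeled this practice as the *Application Screen Layout Optimization Problem* (ASLOP). The task is to select rectangles and center them on grid points, inside the screen and without overlaps, so as to cover the largest possible area.

Content tends to come in standard formats, while screens come in many sizes. It is therefore natural to ask whether a *catalogue* of formats suits a grid, or whether it wastes a fixed percentage of every large screen.

For positive integers $p,q$, let $G_{p,q}=\frac p2\mathbb Z\times\frac q2\mathbb Z$. The methods of [6] use this grid, with $p$ and $q$ equal to the smallest width and the smallest height of the items. A *format* $w\times h$ is a pair of positive integers, and a *catalogue* $M$ is a finite set of formats. An *item* is an unrotated axis-parallel rectangle with format in $M$ and center in $G_{p,q}$. A *layout* is a set of items with disjoint interiors, in which each format may be used any number of times. Let $\mathrm{opt}(m,n)$ be the largest area of a layout inside $[0,m]\times[0,n]$.

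> **FULL COVERAGE PROBLEM (FCP)**
>
> **Input:** A catalogue $M$ and a grid $G_{p,q}$.
>
> **Goal:** Decide whether $\mathrm{opt}(m,n)/(mn)\to1$ as $m,n\to\infty$.

With free placement, any single format achieves full coverage. On a grid, formats may have to cooperate. For example, on $G_{3,3}$ none of the formats $8\times4$, $4\times8$ and $2\times2$ succeeds alone, but together they form the basket weave of Figure 1.

```
= = = = | | = = = = | |
= = = = | | = = = = | |
o | | o | | o | | o | |
= | | = = = = | | = = =
= | | = = = = | | = = =
o | | o | | o | | o | |
= = = = | | = = = = | |
= = = = | | = = = = | |
```

FIGURE 1. Part of a basket weave of horizontal bars (`=`), vertical bars (`|`) and dots (`o`). Each character stands for a $2\times2$ cell.

In this paper, we show that the grid can force such a weave, and that the weave can carry out any computation. First, we prove that FCP is undecidable for all fixed $p,q\ge3$, even when all aspect ratios are within a factor $1+\varepsilon$ of 1 (Theorem 3.5). Next, we prove that on the same grids it is undecidable when everything is fixed except the width of one long format (Theorem 3.8). For suitable $p$ and $q$, both results hold under the grid rule of [6] (Corollary 3.9).

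Finally, we solve FCP in polynomial time on all the remaining grids, and on every grid when the formats share one aspect ratio (Theorem 4.1). Thus neither $p,q\ge3$ nor $\varepsilon>0$ can be dropped from the first result.

The paper is organized as follows. Section 1.1 discusses related works, and Section 2 relates coverage to tilings. Section 3 proves the undecidability results. Section 4 treats the tractable cases, and Section 5 concludes.

### 1.1. Motivation and related works

González *et al.* [6] proved that ASLOP is $\mathcal{NP}$-hard, and fixed-parameter tractable in the covered area. Their hardness proof encodes Subset Sum, which makes packing hard without a grid as well. FCP isolates the difficulty caused by the grid itself. To our knowledge, it has not been studied before.

Our reductions start from *Wang tiles*, which are unit squares with colored sides, placed on $\mathbb Z^2$ so that touching sides have equal colors. By Berger's theorem [2], deciding whether a finite set of Wang tiles can tile the plane is co-RE-complete, that is, equivalent to the non-halting problem. We also use a simulation theorem of Durand, Romashchenko and Shen [4] and of Aubrun and Sablik [1], stated in Section 3.3.

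The closest works concern freely placed rectangles. Pak and Yang [9] simulated Wang tiles by rectangles inside a finite region with a designed boundary. The idea of storing colors in small perturbations of side lengths is taken from them. Building on their construction, Yang [12] sketched a proof that tiling a periodically indented quadrant by rectangles is undecidable. He noted that the corner of the quadrant is essential, and proved that tiling the complement of a finite region by rectangles is decidable. In FCP, no boundary is available to start the construction.

Undecidability with a bounded number of tiles is known for polyominoes [8], and a recent preprint obtains it for translations of two tiles [10]. It is also known for rectangles whose unit edges carry colors [7, 13]. In these results, the input is written in the outline or in the colors of the tiles. In Theorem 3.8, the tiles are uncolored rectangles, subject only to the centering rule, and a single side length varies.

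The proof of Theorem 4.1 uses a maximum principle suggested by the classical correspondence between square tilings and electrical networks [3]. See [5] for this correspondence in the plane.

## 2. LAYOUTS AND TILINGS

A *tiling* is a layout that covers the plane. In particular, its items are centered on the grid. Let $\ell$ denote the largest side length in $M$.

**Lemma 2.1.** *An instance of FCP is positive if and only if it has a tiling. Otherwise, $\limsup \mathrm{opt}(m,n)/(mn)<1$. The negative instances are recursively enumerable.*

*Proof.* A tiling gives $\mathrm{opt}(m,n)\ge(m-2\ell)(n-2\ell)$ for $m,n\ge2\ell$.

Suppose that there is no tiling. Only finitely many possible items meet a bounded set. By König's lemma, there is a multiple $k$ of $pq$ such that no layout covers $[-k,k]^2$, and exhaustive search finds such a $k$. The screen contains $\lfloor m/2k\rfloor\lfloor n/2k\rfloor$ non-overlapping translates of this square by grid vectors. The corners of items are half-integral, so each translate has uncovered area at least $1/4$. $\square$

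**Lemma 2.2.** *Suppose that two items, of widths $w$ and $w'$, have vertical sides on a common line. Then $w\equiv w'\pmod p$ if they lie on the same side of the line, and $w\equiv-w'\pmod p$ otherwise. The same holds for horizontal sides and heights, modulo $q$.*

*Proof.* The abscissas of the centers differ by $|w-w'|/2$ in the first case, and by $(w+w')/2$ in the second. $\square$

## 3. COMPUTATIONAL COMPLEXITY

Throughout this section, $p,q\ge3$ are fixed. Section 3.1 turns local rules into catalogues. These rules cannot distinguish a pattern from its mirror image, and Section 3.2 shows how they can nevertheless simulate Wang tiles. Section 3.3 moves the whole input into the width of one format.

### 3.1. Forcing a weave

Read widths modulo $p$ and heights modulo $q$. An item is an *H-item* if $(w,h)\equiv(-1,1)$, a *V-item* if $(w,h)\equiv(1,-1)$, and a *dot* if $(w,h)\equiv(-1,-1)$.

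**Lemma 3.1.** *In a tiling by H-items, V-items and dots:*

*(a) each horizontal side of a V-item or of a dot is contained in a side of an H-item;*

*(b) each horizontal side of an H-item is exactly the union of sides of an alternating sequence dot, V-item, dot, …, V-item, dot, which may be a single dot.*

*The same holds for vertical sides, with H and V exchanged.*

*Proof.* We apply Lemma 2.2. In (a), the items across the side have height $\equiv1$, so they are H-items. Two H-items cannot stand side by side, because $-2\not\equiv0\pmod p$. Hence there is only one.

In (b), the items across the side are V-items and dots. By (a), they do not extend beyond it. Consecutive ones have opposite width residues, so they alternate. The first and the last are flush with the H-item, so their widths are $\equiv-1$. $\square$

We say that the sequence in (b) *lines* the side.

Call a vector of $\mathbb Z^2$ or $\mathbb Z_2^2$ *even* or *odd* according to the sum of its coordinates. Its *direction* is $(1,0)$ if it is even, and $(0,1)$ if it is odd. A *rule set* $\mathcal R$ consists of:

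- a finite set $\Sigma$ of *symbols*, each with a *class* $\pi(\sigma)\in\mathbb Z_2^2$, from which it inherits a parity and a direction;
- a set $Q$ of *quadruples*, each containing one symbol of each class;
- a set $E$ of *triples* $(\sigma;\{l,r\})$, where $l=r$ is allowed, and where $\pi(l)=\pi(r)$ equals $\pi(\sigma)$ plus the direction of $\sigma$.

A *design* is a map $\xi:\mathbb Z^2\to\Sigma$ satisfying three conditions.

- (D1) $\pi(\xi(u))=u\bmod 2$ for every $u$.
- (D2) The four symbols on each unit square form a member of $Q$.
- (D3) $(\xi(u);\{\xi(u-v),\xi(u+v)\})\in E$ for every $u$, where $v$ is the direction of $u$.

Write $\Sigma=\{\sigma_1,\dots,\sigma_k\}$, choose an integer $K\ge4$, and put

$$F=1+2pq\,5^k,\qquad L=2pqKF,\qquad P=(K+1)L,$$

$$t(\sigma_i)=KL+1+2pq\,5^i,\qquad g(\sigma,\sigma')=\frac{t(\sigma)+t(\sigma')}2 .$$

Uniqueness of base-5 expansions gives the following property.

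(U) For each $j\le4$, a sum of $j$ values of $t$ determines the multiset of its $j$ symbols.

The catalogue $M(\mathcal R)$ contains three kinds of formats.

- For each $(\sigma;\{l,r\})\in E$ with $\sigma$ even, there is a *horizontal bar* $(2P-g(l,r))\times t(\sigma)$.
- For each such triple with $\sigma$ odd, there is a *vertical bar* $t(\sigma)\times(2P-g(l,r))$.
- For each quadruple, with odd symbols $\sigma,\sigma'$ and even symbols $\tau,\tau'$, there is a dot $(P-g(\sigma,\sigma'))\times(P-g(\tau,\tau'))$.

A bar has *label* $\sigma$ and *end symbols* $l,r$. A dot has *width pair* $\{\sigma,\sigma'\}$ and *height pair* $\{\tau,\tau'\}$. By (U), the format determines these data. Since $t\equiv1$ and $P\equiv0\pmod{2pq}$, the three kinds are H-items, V-items and dots, respectively. Moreover,

$$\text{bar thicknesses}\in(KL,\,KL+F],\quad \text{bar lengths}\in[(K+2)L-F,\,(K+2)L),\quad \text{dot sides}\in[L-F,\,L).\tag{3.1}$$

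The next lemma allows additional formats, which will be needed in Section 3.3.

**Lemma 3.2.** *Consider a tiling by H-items, V-items and dots, with all dots from $M(\mathcal R)$. Suppose that the height of each H-item, and the width of each V-item, is $t(\eta)$ for some symbol $\eta$, called its label. Then each long side of a bar with end symbols $l,r$ is lined by a dot, one middle item, and a dot. If the middle item has label $\eta$, the pairs of the two dots along that side are $\{\eta,l\}$ and $\{\eta,r\}$, in some order.*

*Proof.* By (3.1), a single dot is too short to line the side, and two items other than dots are too long. Lemma 3.1 thus gives the first claim.

Let $\{\tau_1,\tau_2\}$ and $\{\tau_3,\tau_4\}$ be the pairs of the dots. Comparing lengths gives

$$t(l)+t(r)+2t(\eta)=t(\tau_1)+t(\tau_2)+t(\tau_3)+t(\tau_4).$$

By (U), the two multisets of symbols agree. Each pair consists of two distinct symbols, so each contains $\eta$ once. The remaining symbols are $l$ and $r$. $\square$

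**Proposition 3.3.** *$M(\mathcal R)$ has a tiling if and only if $\mathcal R$ has a design.*

*Proof.* Let $\xi$ be a design, and write $t_u=t(\xi(u))$. For each even $u=(x,y)$, place the bar

$$\left[P(x-1)+\tfrac12t_{(x-1,y)},\ P(x+1)-\tfrac12t_{(x+1,y)}\right]\times\left[Py-\tfrac12t_u,\ Py+\tfrac12t_u\right].$$

For each odd $u$, do the same with the axes exchanged. In each square $Pu+[0,P]^2$, the bars of the four corners form a pinwheel. Its hole has the format of the dot given by (D2). Every coordinate of every center has the form $iP/2+(t_v-t_{v'})/4$ with $i\in\mathbb Z$, and this is a multiple of $pq/2$. We have therefore obtained a tiling.

Conversely, take a tiling. The *upper* and *lower neighbors* of a horizontal bar are the middle items of its long sides. Its *left* and *right neighbors* are the vertical bars whose sides contain its short sides. Define the neighbors of a vertical bar symmetrically. By Lemmas 3.1 and 3.2, "upper" is inverse to "lower", and "right" is inverse to "left". Let $U$ and $R$ be the permutations that send a bar to its upper and to its right neighbor.

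Let $X$ be a horizontal bar, and let $D$ be the right dot on its upper side. Then $D$ is the lower dot on the right side of $UX$, so $RUX$ is the H-item on top of $D$. Also, $D$ is the upper dot on the left side of $RX$. It is therefore the left dot on the lower side of $URX$. Hence $RUX=URX$.

The four bars $X,UX,RX,RUX$ thus form a pinwheel around $D$. Each of them is the middle item next to $D$ on a long side of another. By Lemma 3.2, their four labels belong to the quadruple of $D$. Exchanging the axes gives the same conclusions for a vertical bar $X$.

If a horizontal bar has triple $(\sigma;\{l,r\})$ and its upper or lower neighbor has label $\eta$, then $\{\eta,l\}$ is a width pair. Hence $\pi(\eta)=\pi(l)+(1,1)=\pi(\sigma)+(0,1)$. So $U$ always adds $(0,1)$ to the class of the label. Likewise, $R$ adds $(1,0)$.

Choose a bar $X_0$ whose label has class $(0,0)$, and define

$$\xi(x,y)=\text{the label of }R^xU^yX_0.\tag{3.2}$$

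Then (D1) and (D2) hold. For a horizontal bar $X$, the two dots on its upper side belong to the pinwheels of $R^{-1}X$ and of $X$. Their width pairs consist of the label of $UX$ together with the label of $R^{-1}X$, respectively of $RX$. By Lemma 3.2, these last two labels are the end symbols of $X$. Vertical bars are symmetric, so (D3) holds. $\square$

### 3.2. Nearly square formats

A *row automaton* has finitely many *letters*, finitely many *states*, and arcs between states. Each state $s$ has a *phase* $\varphi(s)\in\mathbb Z_4$, a lower letter $\mathrm{lo}(s)$ and an upper letter $\mathrm{hi}(s)$. Every arc increases the phase by 1. Each letter may occur only in states of prescribed phases, which form a singleton, the set $\{0,2\}$, or the set $\{1,3\}$. In the first case, the letter is *anchored*.

A *stack* is a family of states $s_{x,k}$, for $x,k\in\mathbb Z$, such that

$$\varphi(s_{x,k})=x\bmod4,\qquad s_{x,k}\to s_{x+1,k}\text{ is an arc},\qquad \mathrm{hi}(s_{x,k})=\mathrm{lo}(s_{x,k+1}).$$

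Its $k$-th *strip* is the sequence $(s_{x,k})_x$, and its $k$-th *wall* is the word $(\mathrm{lo}(s_{x,k}))_x$.

We associate a rule set with the automaton. The symbols are the pairs $(c,i)$, with $c$ a letter and $i\in\{-1,0,1\}$, and the pairs $(s,i)$, with $s$ a state and $i\in\{2,3,4\}$. The *level* $i$ is read modulo 6. The class of a symbol is its phase parity followed by its level parity. The *column* of a state $s$ is the sequence

$$(\mathrm{lo}(s),0),\ (\mathrm{lo}(s),1),\ (s,2),\ (s,3),\ (s,4),\ (\mathrm{hi}(s),-1),\ (\mathrm{hi}(s),0).$$

The quadruples and triples are as follows.

- For each arc $s\to s'$ and each two consecutive positions, the four symbols at these positions in the columns of $s$ and $s'$ form a quadruple.
- For odd $\sigma$, a triple $(\sigma;\{l,r\})$ is allowed if $l,\sigma,r$ are consecutive in a column, or if they are $(c,-1),(c,0),(c,1)$ for a letter $c$.
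- For even $\sigma$, all $l,r$ of the required class and of the same level as $\sigma$ are allowed, with one exception: at levels $2,3,4$, their states must have different phases.

Writing the column of $s_{x,k}$ at the points $(x,6k),\dots,(x,6k+6)$ turns a stack into a design. The next lemma is a converse. To *normalize* a design means to apply reflections in the axes and translations by vectors of $2\mathbb Z^2$. These operations preserve (D1)–(D3).

**Lemma 3.4.** *Every design can be normalized so that, for each $k$, rows $6k,\dots,6k+6$ consist of the columns of a bi-infinite walk, read in one of the two directions. If each row $6k$ then contains two adjacent anchored letters, the design can be normalized to that of a stack.*

*Proof.* By (D2), each row has a single level, and the levels of adjacent rows differ by $\pm1$. Each row contains an odd point, where (D3) shows that the rows above and below have different levels. Thus we may normalize so that row $y$ has level $y\bmod6$. By (D2), vertically adjacent symbols are consecutive in a column. Hence the points $(x,6k),\dots,(x,6k+6)$ carry the column of one state $s_{x,k}$.

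Again by (D2), the states $s_{x,k}$ and $s_{x+1,k}$ are joined by an arc in some direction. One of the points $(x,6k+2)$ and $(x,6k+3)$ is even, and (D3) there gives $\varphi(s_{x-1,k})\neq\varphi(s_{x+1,k})$. So, for each $k$, we have $\varphi(s_{x,k})=\pm x+\text{const}$, and all arcs point the same way.

If row $6k$ has two adjacent anchored letters, then $\varphi(s_{x,k-1})=\varphi(s_{x,k})$ for two consecutive values of $x$, and hence for all $x$. When this holds for every $k$, one further normalization gives $\varphi(s_{x,k})=x\bmod 4$ everywhere. $\square$

**Theorem 3.5.** *For all fixed $p,q\ge3$ and $\varepsilon>0$, FCP is co-RE-complete, even if every format satisfies $\max\{w/h,\,h/w\}\le1+\varepsilon$.*

*Proof.* Membership follows from Lemma 2.1. Given a set of Wang tiles, take the states $(\theta,\varphi)$, where $\theta$ is a tile and $\varphi\in\mathbb Z_4$. The letters of such a state are the bottom and top colors of $\theta$, each paired with $\varphi$. Add the arc $(\theta,\varphi)\to(\theta',\varphi+1)$ whenever $\theta'$ fits to the right of $\theta$.

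All letters are anchored, and stacks correspond to Wang tilings. By Lemma 3.4, Proposition 3.3 and Lemma 2.1, the catalogue $M(\mathcal R)$ is a positive instance exactly when a Wang tiling exists. Berger's theorem now gives hardness. By (3.1), all aspect ratios are at most $1+2/K$, so it suffices to take $K\ge2/\varepsilon$. $\square$

### 3.3. A single variable format

We use the following result, in its standard formulation for Wang tiles.

**Simulation theorem** ([4, Theorem 1]; see also [1]). *For every recursively enumerable set $\mathcal F$ of binary words, there is a finite set $T$ of Wang tiles, some of them marked, with two properties. In every Wang tiling by $T$, each column is entirely marked or entirely unmarked. The bi-infinite sequences of column marks that occur are exactly those with no factor in $\mathcal F$.*

Fix a set $S\subseteq\{2,3,\dots\}$ whose complement is recursively enumerable. Let $T$ correspond to

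$$\mathcal F=\{10^{n-1}1:\ n\ge2,\ n\notin S\}.$$

A long format can only force two things to be far apart, and it hides everything on one of its sides from the other. To read its length, we use walls with openings at two slightly different periods, as in a vernier scale.

#### 3.3.1. The vernier automaton

The letter $a$ has phases $\{0,2\}$, and the letter $b$ has phases $\{1,3\}$. All other letters are anchored:

- $\lambda$ has phase 1, $\rho$ has phase 3, and $z_i$ has phase $i\bmod4$, for $i=1,\dots,4$;
- for each color $\kappa$ of $T$, there are a *short door* $[\kappa]$ and a *long door* $\langle\kappa\rangle$, both of phase 0;
- there is also an *idle* short door $[\bot]$, of phase 0.

We define two successor relations on letters:

$$\begin{aligned}\text{short:}&\quad \rho\to\text{any short door}\to\lambda\to a,& a\to b\to a,&\quad a\to\rho;\\ \text{long:}&\quad\rho\to\text{any long door}\to z_1\to z_2\to z_3\to z_4\to\lambda\to a,& a\to b\to a,&\quad a\to\rho.\end{aligned}$$

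A state is a tuple $(\varphi,o,\theta,c,c')$. Here $\theta\in T$, the letter $c$ occurs in the short relation, the letter $c'$ occurs in the long relation, and both admit phase $\varphi$. The bit $o$ says which of $c,c'$ is the upper letter. Let $\kappa$ and $\kappa'$ be the colors of $\theta$ on the sides facing $c$ and $c'$. We require the following.

- (i) If $c'$ is a door, then $c'=\langle\kappa'\rangle$. In that case, $c=[\bot]$ if $\theta$ is marked, and $c$ is not a door if $\theta$ is unmarked.
- (ii) If $c$ is a door and $c'$ is not, then $c=[\kappa]$.

An arc increases $\varphi$ by 1, keeps $o$, and advances $c$ and $c'$ along their relations. It keeps $\theta$ unless the new $c'$ is a door. In that case, the new tile may be any tile that fits to the right of $\theta$.

For $N\ge2$, an *$N$-stack* is a stack in which every maximal run of letters from $\{a,b\}$, in every wall, has length exactly $4N-3$.

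**Lemma 3.6.** *An $N$-stack exists if and only if $N\in S$.*

*Proof.* In an $N$-stack, a wall that follows the short relation has doors exactly every $4N$ positions. A wall that follows the long relation has doors exactly every $4N+4$ positions. The doors reveal the kind of a wall, so short and long walls alternate.

The long doors cut each strip into *blocks*, each beginning at a long door. A block carries one Wang tile, and the tiles of consecutive blocks fit together. A block has $N+1$ positions of phase 0. Exactly one of the last $N$ holds a short door, and by (ii) this door shows the facing color of the tile. A short door at the first position is idle, by (i).

Thus the blocks of a strip are in order-preserving bijection with the non-idle doors of each of its two walls. Matching blocks through these doors gives a Wang tiling by $T$.

In a given strip, block $i$ starts at $x_0+(4N+4)i$, and the short doors form a set $x_1+4N\mathbb Z$, where $4$ divides $x_0$ and $x_1$. By (i), block $i$ is marked exactly when $i\equiv(x_1-x_0)/4\pmod N$. The marks therefore contain the word $10^{N-1}1$, so $N\in S$.

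Conversely, if $N\in S$, there is a Wang tiling whose marked columns are the multiples of $N$. Take walls that are alternately long, with doors at $(4N+4)\mathbb Z$, and short, with doors at $4N\mathbb Z$. Give block $i$ of strip $k$ the tile at $(i,k)$, and fill in the doors according to (i) and (ii). The result is an $N$-stack. $\square$

#### 3.3.2. The banner

Let $\mathcal R$ be the rule set of the vernier automaton. Write $\alpha=(a,0)$ and $\beta=(b,0)$, so that $\alpha$ is even and $\beta$ is odd. We obtain a catalogue $M_N$ from $M(\mathcal R)$ in three steps.

1. Delete all bars labeled $\alpha$ or $\beta$.
2. For $e=\pm1$, add the *stub* $t(\beta)\times\big(P-g(\alpha,(b,e))\big)$.
3. Add the *banner* $\big((4N-2)P-g((\lambda,0),(\rho,0))\big)\times t(\alpha)$.

Stubs are V-items labeled $\beta$, and banners are H-items labeled $\alpha$. We do not call them bars. Lemmas 3.1 and 3.2 apply to $M_N$, and only the width of the banner depends on $N$.

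**Lemma 3.7.** *For $N\ge2$, the catalogue $M_N$ has a tiling if and only if an $N$-stack exists.*

*Proof.* In both directions, we cut and merge items. Each new rectangle will have its left side collinear with the left side of an old item of congruent width. Likewise, its lower side will be collinear with the lower side of an old item of congruent height. The new rectangles are therefore centered on the grid.

Given an $N$-stack, build the tiling of Proposition 3.3 from its design. Each run in a wall reads $aba\cdots ba$ and lies between $\lambda$ and $\rho$. Cut the vertical bars of the run along the upper and lower lines of its horizontal bars, and merge all the pieces between these lines. This produces one banner and some stubs. Doing so for all runs gives a tiling by $M_N$.

Now take any tiling by $M_N$. We show that this operation can be reversed.

A quadruple containing $\alpha$ has the form $\{\alpha,(a,e),(c,0),(c,e)\}$, with $e=\pm1$ and $c\in\{b,\lambda,\rho\}$. Call its dot a *$(c,e)$-dot*. Its height pair is $\{\alpha,(c,e)\}$, and its width pair is $\{(a,e),(c,0)\}$. A stub has height less than $L$, so each of its vertical sides is lined by a single dot. By (U), both are $(b,e)$-dots, with the same $e$ as the stub.

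*Step 1: the ends of a banner.* The left side of a banner $B$ lies in a side of a V-item. This item cannot be a stub, so it is a bar. By Lemma 3.2, each of its end symbols forms a height pair with $\alpha$. They therefore have levels $\pm1$ and letters in $\{b,\lambda,\rho\}$.

The end symbols of a vertical bar whose label has level $i$ have levels $i\pm1$ modulo 6. Hence $i=0$, and the triple is $((c,0);\{(c,-1),(c,1)\})$. Since the bars labeled $\beta$ were deleted, $c\in\{\lambda,\rho\}$.

So the first dots on the two long sides of $B$ are a $(c,1)$-dot and a $(c,-1)$-dot. Likewise, the last dots are a $(c',1)$-dot and a $(c',-1)$-dot, for some $c'\in\{\lambda,\rho\}$. In particular:

$(*)$ The first and last dots on a long side of a banner do not line a stub.

*Step 2: bars and stubs alternate.* Let $D_0,V_1,D_1,\dots,V_j,D_j$ line the upper side of $B$. The width of $B$ exceeds $5P$, so $j\ge2$. By $(*)$, $V_1$ is a bar.

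Suppose that $V_i$ is a bar and $i<j$. Let $H$ be the middle item on its right side. Then $H$ lies on top of $D_i$ and is wider than a dot, so the lining of its lower side begins with $D_i,V_{i+1}$. Hence $V_{i+1}$ has the height of $D_i$ and is a stub, and the lining continues with $D_{i+1}$.

By $(*)$, $H$ is not a banner. It is therefore a bar, and it ends at the right side of $D_{i+1}$. By $(*)$ applied to $B$, we have $i+1<j$. The right side of $H$ lies in a side of a vertical bar, on which $D_{i+1}$ is the lower dot. That bar is $V_{i+2}$.

By induction, $V_i$ is a bar for odd $i$, and a stub with a bar on top of it for even $i$. Moreover, $j$ is odd, so $j\ge3$. Each of $D_1,\dots,D_{j-1}$ lines a stub.

*Step 3: exact positions.* Let $i$ be odd. At least one of $D_{i-1},D_i$ lines a stub. The item on top of that dot is a bar, so its label is not $\alpha$. Since the height pair of the dot contains $\alpha$, Lemma 3.2 shows that $\alpha$ is an end symbol of $V_i$. Thus $V_i$ has triple $((a,e);\{\alpha,\tau\})$, where $e=\pm1$ and $\tau$ has level $2e$.

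On either long side of $V_i$, the lower dot is a $(c_1,e_1)$-dot for some $c_1,e_1$. Its height pair does not contain $\tau$. By Lemma 3.2, the upper dot has height pair $\{(c_1,e_1),\tau\}$. The levels $e_1$ and $2e$ are then consecutive modulo 6, which forces $e_1=e$.

The sign $e$ also passes unchanged across each stub, so it is constant along the upper side of $B$. If $D_{i-1}$ is a $(c_1,e)$-dot and $D_i$ is a $(c_2,e)$-dot, then $D_{i-1},V_i,D_i$ have total width

$$2P-g((c_1,0),(c_2,0)).\tag{3.3}$$

Adding the widths $t(\beta)$ of the stubs, we find that $B$ has width $(j+1)P-g((c,0),(c',0))$. All values of $g$ lie in $(0,P)$, so $j=4N-3$. Moreover, for even $i$, the axis of the stub $V_i$ is at distance $iP-\frac12t((c,0))$ from the left side of $B$.

The same argument applies to the lower side of $B$. By Step 1, that side has the same $c$ and the opposite sign $e$. So the stubs face each other in pairs, and each pair contains one stub of each format.

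*Step 4: every stub ends on exactly one banner.* By Step 2, it ends on at most one. Suppose that both its ends lie on bars, and let $D$ be the dot on its right. The upper bar ends at the right side of $D$, which makes $D$ the lower dot on the left side of a vertical bar. The lower bar makes $D$ the upper dot on that same side, a contradiction.

*Step 5: reversing the operation.* Cut each banner along the vertical sides of its stubs, and merge each facing pair of stubs with the piece between them. The merged rectangles are bars with triple $(\beta;\{(b,-1),(b,1)\})$. By (3.3), the other pieces are horizontal bars of $M(\mathcal R)$ labeled $\alpha$. By Step 4, we obtain a tiling by $M(\mathcal R)$.

Its bars labeled $\alpha$ or $\beta$ are exactly the new ones. Each banner yields a chain of $4N-3$ successive right neighbors, flanked by bars with other labels. Hence, in the design (3.2), every maximal horizontal run of symbols from $\{\alpha,\beta\}$ has length $4N-3$.

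By the first part of Lemma 3.4, each row of level 0 follows a successor relation in one of the two directions. Since its runs are finite, it contains $\rho$ next to a door. Both letters are anchored, so the second part of Lemma 3.4 gives an $N$-stack. $\square$

**Theorem 3.8.** *Let $p,q\ge3$, and let $S\subseteq\{2,3,\dots\}$ have a recursively enumerable complement. There are a catalogue $M^*$ and positive integers $w_0,w_1,h_0$ such that, for every $N\ge2$,*

$$M^*\cup\{(w_1N-w_0)\times h_0\}\ \text{ is a positive instance of FCP}\iff N\in S.$$

*In particular, for a suitable fixed catalogue and a fixed banner height, FCP is co-RE-complete with the banner's width as the only input.*

*Proof.* Let $M^*$ be $M_N$ without the banner. Take $w_1=4P$, $w_0=2P+g((\lambda,0),(\rho,0))$ and $h_0=t(\alpha)$, and combine Lemmas 2.1, 3.6 and 3.7. For the last claim, choose a co-RE-complete set $S$. $\square$

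### 3.4. Consequences

**Corollary 3.9.** *Suppose that, as in [6], $p$ and $q$ must equal the smallest width and the smallest height in the catalogue. Then Theorem 3.8 still holds for all $p,q\ge5$, and Theorem 3.5 still holds for $p=q\ge\max\{5,2/\varepsilon\}$.*

*Proof.* All sides in our catalogues exceed $pq$. Add the formats $p\times(q+2)$ and $(p+2)\times q$, which give the required minima. Every height is now congruent to $0$, $\pm1$ or $2$ modulo $q$, and none of these is congruent to $-2$. By Lemma 2.2, the first new format occurs in no tiling. The second is symmetric. $\square$

**Corollary 3.10.** *For all $p,q\ge3$ and $\varepsilon>0$, some catalogue with all aspect ratios within a factor $1+\varepsilon$ of 1 achieves full coverage, but has no tiling invariant under two independent translations.*

*Proof.* We use Wang's argument [11]. Tilings with two independent periods have finite descriptions that can be checked. If every positive instance had one, the positive instances would be recursively enumerable. Together with Lemma 2.1, this would contradict Theorem 3.5. $\square$

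## 4. TOOLS TO SOLVE FCP

In this section, $p$ and $q$ are arbitrary positive integers. A format $w\times h$ is *x-neutral* if $p\mid2w$, and *y-neutral* if $q\mid2h$. A catalogue is *striped* if it contains formats $w\times h$ and $w'\times h'$, possibly equal, such that one of the following holds:

- both are x-neutral and $q\mid h+h'$;
- both are y-neutral and $p\mid w+w'$.

A striped catalogue has a tiling, made of alternating rows in the first case and of alternating columns in the second.

**Theorem 4.1.** *Suppose that $\min\{p,q\}\le2$, or that all formats of $M$ have the same ratio $w/h$. Then $M$ is a positive instance of FCP if and only if it is striped. Hence these instances are solved by $O(|M|^2)$ divisibility tests.*

*Proof.* By Lemma 2.1, it remains to show that a catalogue with a tiling is striped. If $p\le2$, every format is x-neutral, and it suffices to apply Lemma 2.2 to two items lying one on top of the other. The case $q\le2$ is symmetric.

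Suppose now that all formats have the same ratio, that $M$ is not striped, and that a tiling exists. The implied constants below depend on $M$, and $W_n=[-n,n]^2$.

*Step 1: neutral items.* By Lemma 2.2, the items across a vertical side of an x-neutral item are x-neutral. No two x-neutral items lie one on top of the other, since $M$ is not striped. So exactly one item lies across that side. Applying the same argument to this item shows that the two sides coincide.

Thus the x-neutral items form complete rows, no two of them adjacent. Similarly, the y-neutral items form complete columns. A format that is neutral in both directions would make $M$ striped, so rows and columns cannot both occur. By symmetry, assume that there are no columns.

Call the items outside the rows *ordinary*. They are neutral in neither direction, and $W_n$ contains $\Omega(n^2)$ of them.

*Step 2: segments.* Decompose the union of the item boundaries into maximal horizontal and vertical *segments*, possibly unbounded. Cut the vertical ones at every point where four items meet. Each side of an item lies in one segment. At each corner of an item, exactly one of the item's two segments ends, and we *assign* the corner to that segment. Each endpoint of a segment receives corners from exactly two items, which we call *partners* at that point.

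For a segment $s$ containing a side of an ordinary item, let $d(s)$ count all such sides in $s$. If $s$ is unbounded, then $d(s)=\infty$. If $s$ is bounded, then it contains no side of a neutral item, and sides of ordinary items cover it exactly from both directions.

We claim that $d(s)\ge4$. If $d(s)=2$, the two items share a whole side. They then have the same format, which is neutral by Lemma 2.2. If $d(s)=3$ and $s$ is horizontal, the widths satisfy $w=w'+w''$, where $p\mid w'+w''$ by Lemma 2.2. The first item is then x-neutral. The vertical case is symmetric, and the claim follows.

Call an ordinary item *regular* if all four of its segments have $d(s)=4$, and *irregular* otherwise.

*Step 3: $W_n$ contains $O(n)$ irregular items.* Let $I$ be the set of ordinary items that meet $W_{n+5\ell}$. Let $d'(s)$ count their sides in $s$, and let $c'(s)\le4$ count their corners assigned to $s$. Every item has four sides and four corners, so

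$$\sum_s\big(d'(s)-c'(s)\big)=0.$$

Call $s$ *inner* if it contains a side of an ordinary item lying in $W_n$. An inner segment either lies in $W_{n+5\ell}$ or has length at least $5\ell$ inside it. Hence $d'(s)\ge\min\{d(s),5\}\ge4$. Only $O(n)$ other segments contribute to the sum, each at least $-4$. Therefore

$$\sum_{s\text{ inner}}\big(d'(s)-4\big)=O(n).$$

All terms are nonnegative, and $d'(s)-4\ge d'(s)/5$ whenever $d(s)\ge5$. Each irregular item in $W_n$ is counted by $d'(s)$ for an inner segment with $d(s)\ge5$. This proves the bound.

*Step 4: every regular item shares a segment with a larger ordinary item.* To compare lengths, rescale one axis so that all items are squares. Write $|X|$ for the side length of $X$.

Let $X$ be regular. The partners of $X$ at the two ends of one of its sides are distinct. Otherwise, one item would share that whole side with $X$, and $X$ would be neutral. So the segment containing this side carries $X$, these two partners, and one further item. Comparing the two coverings of the segment expresses $|X|$ as a signed sum of the other three sizes. The sign is $+$ for an item across the segment from $X$, and $-$ otherwise.

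At each corner of $X$, the partner lies across the segment that ends there. It lies on the same side as $X$ of the other segment. When we add the four equations, the partners cancel, leaving

$$4|X|=\pm|Y_1|\pm|Y_2|\pm|Y_3|\pm|Y_4|,$$

where $Y_1,\dots,Y_4$ are the further items. Suppose that none is larger than $X$. Then all of them have the format of $X$ and lie across their segments from $X$. By Lemma 2.2, $X$ is neutral, a contradiction.

Finally, start from any ordinary item and apply Step 4 repeatedly. Sizes strictly increase, so fewer than $|M|$ moves lead to an irregular item, at distance $O(|M|\ell)$. By Step 1, $W_n$ then contains $\Omega(n^2)$ irregular items. This contradicts Step 3. $\square$

## 5. CONCLUSIONS AND FUTURE WORKS

This paper studied whether a catalogue of integer formats, in unlimited supply and centered on $G_{p,q}$, can cover almost all of a large screen. The problem is polynomial for $\min\{p,q\}\le2$ and undecidable on every other such grid. On those grids, it remains undecidable for nearly square formats, and also when only the width of one banner varies. For formats with one common aspect ratio, such as 16:9 videos, full coverage is possible only if rows or columns of at most two formats already achieve it.

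### 5.1. Future works

The fixed catalogue of Theorem 3.8 comes from the simulation theorem, and we have not estimated its size. The smallest number of formats that yields undecidability, or that forces aperiodic tilings, remains to be determined. It would also be interesting to know whether FCP is decidable for two aspect ratios, and whether the limiting coverage of a negative instance can be irrational.

## REFERENCES

[1] N. Aubrun and M. Sablik, Simulation of effective subshifts by two-dimensional subshifts of finite type. *Acta Appl. Math.* **126** (2013) 35–63.

[2] R. Berger, The undecidability of the domino problem. *Mem. Amer. Math. Soc.* **66** (1966).

[3] R.L. Brooks, C.A.B. Smith, A.H. Stone and W.T. Tutte, The dissection of rectangles into squares. *Duke Math. J.* **7** (1940) 312–340.

[4] B. Durand, A. Romashchenko and A. Shen, Effective closed subshifts in 1D can be implemented in 2D. arXiv:1003.3103 (2010).

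[5] M. Dutour Sikirić, Plane square tilings. arXiv:1101.0223.

[6] P.H. González, G. Amorim, U.S. Souza, I. Morais, J. dos Santos, V. de A. Guimarães and G.M. Ribeiro, Designing screen layout in multimedia applications through integer programming and metaheuristic. *RAIRO-Oper. Res.* **55** (2021) 3379–3397.

[7] E. Jeandel and N. Rolin, Fixed parameter undecidability for Wang tilesets. arXiv:1208.2769 (2012).

[8] N. Ollinger, Tiling the plane with a fixed number of polyominoes. In: *Language and Automata Theory and Applications*, Springer (2009) 638–647.

[9] I. Pak and J. Yang, Tiling simply connected regions with rectangles. *J. Combin. Theory Ser. A* **120** (2013) 1804–1816.

[10] Undecidability of tiling the plane by translations of two tiles. Preprint, arXiv:2612.28486 (2026).

[11] H. Wang, Proving theorems by pattern recognition II. *Bell Syst. Tech. J.* **40** (1961) 1–41.

[12] J. Yang, Rectangular tileability and complementary tileability are undecidable. *Eur. J. Combin.* **41** (2014) 20–34. arXiv:1212.3380.

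[13] C. Yang and Z. Zhang, Undecidability of tiling the plane with a fixed number of Wang bars. arXiv:2404.04504 (2024).
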